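# The Conical Algorithm with ω-Subdivision and ω-Bisection: Lower Bounds and a Counterexample to Tuy's Nonsingularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conical algorithm for concave minimization converges under ω-subdivision and, for strictly concave functions, under ω-bisection. We bound its number of cones from below, assuming that its linear programs return basic solutions. For each dimension $n\ge7$ and tolerance $0<\varepsilon\le1/4$, there is a concave quadratic problem with $O(n\log(1/\varepsilon))$ constraints on which ω-subdivision generates at least $(4\varepsilon)^{-(n-1)^2/12}$ cones, although a uniform partition into $\lceil n/\sqrt\varepsilon\rceil^{n-1}$ cones solves it. With $n\ge6$ and $\varepsilon=0.01$ fixed, ω-bisection can generate exponentially many cones in the number of constraints while ω-subdivision generates fewer than $3n!$. Finally, for $n\ge13$ and $\varepsilon=0$, ω-subdivision can violate Tuy's nonsingularity condition. This settles a question going back to 1991.

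**Key words:** Global optimization, concave minimization, conical algorithm, ω-subdivision, ω-bisection, worst-case complexity.

## 1 Introduction

Tuy's conical algorithm [13] minimizes a concave function over a polytope by splitting it into cones and solving one linear program per cone. In the version of Bali [1] and Zwart [15], each cone is split along the solution $\boldsymbol\omega$ of its program. This rule, *ω-subdivision*, has long been preferred in practice to exhaustive rules. In 1991, Tuy [14] proved it convergent provided that every infinite nested sequence of cones is *nonsingular*, meaning that the normals of its cuts have a bounded subsequence. Jaumard–Meyer [6, 7] and Locatelli [10] later proved convergence without this hypothesis.

Kuno–Ishihama [9] showed that a dual substitute for nonsingularity always holds, and recorded the validity of Tuy's original condition as an open question. They also introduced *ω-bisection*, which was faster than ω-subdivision in their experiments. These convergence theorems do not tell whether the observed efficiency of either rule can be guaranteed.

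In this paper we obtain three negative answers. The first two hold for any choice of basic optimal solutions and any order of selecting cones.

- **ω-subdivision can be much worse than a uniform partition** (Theorem 4.1). On concave quadratic problems whose polytope depends on $\varepsilon$, the exponent of $1/\varepsilon$ can be quadratic in $n$, against $(n-1)/2$ for the uniform partition. In particular, the rule can generate $2^{\Omega(n^2)}$ cones at a fixed tolerance, on a polytope with only $2^{O(n)}$ vertices.
- **ω-bisection can be exponentially worse than ω-subdivision** (Theorem 5.1). This happens in every fixed dimension $n\ge6$, at a fixed tolerance, with piecewise linear objectives.
- **Tuy's condition can fail** (Theorem 6.1). For $n\ge13$ and $\varepsilon=0$, the normals can diverge geometrically along a nested sequence in which every linear program has a unique solution.

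We also show that both rules can be exponential in the number of constraints already for $n=3$, when $\varepsilon$ is zero or exponentially small. This is an analogue of the Klee–Minty example [8]. The closest complexity results known to us concern the chord and sandwich algorithms for planar curves, which correspond to $n=2$. There, $O(\varepsilon^{-1/2})$ steps suffice (Rote [12]), and the chord algorithm is within a logarithmic factor of optimal (Daskalakis–Diakonikolas–Yannakakis [2]).

Section 2 recalls the algorithm. Section 3 develops a way of turning one nested sequence of cones into a large tree. Sections 4 and 5 apply it to ω-subdivision and ω-bisection, respectively. Section 6 constructs the singular sequence, and Section 7 lists the remaining questions.

## 2 D.c. feasibility and the conical algorithm

Let $f:\mathbb R^n\to\mathbb R$ be concave, and let $C(\alpha)=\{\mathbf x\mid f(\mathbf x)\ge\alpha\}$. We consider polytopes
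$$D=\{\mathbf x\in\Lambda\mid \mathbf N\mathbf x\le\mathbf 1\},\qquad\Lambda=\mathbb R^n_+,$$
and count only the rows of $\mathbf N$ as constraints. Minimizing $f$ on $D$ within a tolerance $\varepsilon\ge0$ reduces to the following problem [5, 9]:

$$\text{(DC): find a point of }D\setminus C(\alpha),\text{ or prove that }D\subset C(\gamma),\text{ where }\gamma=\alpha-\varepsilon .$$

OUTLINE OF THE ALGORITHM

Assume $f(\mathbf 0)>\gamma$. A cone is represented by an invertible matrix $\mathbf Q=[\mathbf q_1,\dots,\mathbf q_n]$ of its edge directions, each extended to the boundary of $C(\gamma)$. Starting from $\Lambda$, the algorithm solves for each cone
$$\zeta=\max\{\mathbf e\boldsymbol\lambda\mid\mathbf N\mathbf Q\boldsymbol\lambda\le\mathbf 1,\ \boldsymbol\lambda\ge\mathbf 0\},\tag{1}$$
where $\mathbf e$ is the all-ones row vector. *We assume throughout that the optimal solution $\boldsymbol\lambda$ returned is basic*, as it is with the simplex method.

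Let $\boldsymbol\omega=\mathbf Q\boldsymbol\lambda$ and $J=\{j\mid\lambda_j>0\}$. If $f(\boldsymbol\omega)<\alpha$, the algorithm stops. If $\zeta\le1$, the cone is discarded. Otherwise it is kept, to be subdivided by one of two rules.

- *ω-subdivision* creates $|J|$ children, by replacing each $\mathbf q_j$, $j\in J$, in turn with the extension of $\boldsymbol\omega$.
- *ω-bisection* [9] chooses the pair $\{i,j\}\subset J$ maximizing
$$\delta_{ij}=\|\mathbf q_i-\mathbf q_j\|\min\{\lambda_i,\lambda_j\}/(\lambda_i+\lambda_j).$$
It creates two children, by replacing $\mathbf q_i$ or $\mathbf q_j$ with the extension of $\lambda_i\mathbf q_i+\lambda_j\mathbf q_j$.

The two rules coincide when $|J|=2$. An infinite nested sequence $\mathbf Q_1,\mathbf Q_2,\dots$, each a child of its predecessor, is *nonsingular* (nondegenerate in [5, 14]) if
$$\liminf_{k\to\infty}\|\mathbf e\mathbf Q_k^{-1}\|<\infty.\tag{2}$$

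HOMOGENEOUS INSTANCES

Our instances have $\alpha=-1$ and $f=-g^p$. Here $g$ is sublinear and positive on $\Lambda\setminus\{\mathbf 0\}$, and either $p=1$, or $p=2$ and $g\ge0$. They also satisfy $g\le1$ on $D$, so that $D\subset C(\alpha)$. The algorithm therefore cannot terminate before it has subdivided every cone that it keeps, whatever the order of selection.

We normalize the columns by $g(\mathbf q_j)=1$. This affects neither rule, and a cone is now kept exactly when
$$\zeta>R\equiv(1+\varepsilon)^{1/p}.$$

## 3 Replication of nested sequences

A *model* consists of a sublinear function $\bar g$ on $\mathbb R^d$ and a polyhedron $\bar M=\{\mathbf z\mid\bar{\mathbf N}\mathbf z\le\mathbf 1\}$.

**Definition 3.1.** A *run* of the model is a sequence of $d\times s$ matrices $\mathbf V_0,\dots,\mathbf V_K$, whose columns have $\bar g=1$, such that:

1. $\bar g(\mathbf V_0\boldsymbol\lambda)>0$ for all nonzero $\boldsymbol\lambda\ge\mathbf 0$, and $\bar g(\mathbf V_0\boldsymbol\lambda)\le1$ if moreover $\mathbf V_0\boldsymbol\lambda\in\bar M$;
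2. for $k<K$, the program $\max\{\mathbf e\boldsymbol\lambda\mid\mathbf V_k\boldsymbol\lambda\in\bar M,\ \boldsymbol\lambda\ge\mathbf 0\}$ has a unique solution $\boldsymbol\lambda^k$, with support $J_k$ and value $\zeta^k>1$;
3. $\mathbf V_{k+1}$ arises from $\mathbf V_k$ by replacing a column $i_k\in J_k$ with $\mathbf u^k=\mathbf V_k\boldsymbol\lambda^k/\bar g(\mathbf V_k\boldsymbol\lambda^k)$.

Given a run, select a column $\mathbf v$ of $\mathbf V_0$ and append $T\ge1$ copies of it to form $\boldsymbol\Pi=[\mathbf V_0,\mathbf v,\dots,\mathbf v]$. The *replicated instance* has $n=s+T$ variables and is given by
$$g(\mathbf x)=\bar g(\boldsymbol\Pi\mathbf x),\qquad D=\{\mathbf x\in\Lambda\mid\boldsymbol\Pi\mathbf x\in\bar M\}.$$
We assign *weight* one to $\mathbf v$ and weight zero to the other columns of $\mathbf V_0$. The weight of $\mathbf u^k$ is the sum of the weights of the columns $j\in J_k$ of $\mathbf V_k$.

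**Theorem 3.1.** *Suppose $\zeta^k>R$ for all $k<K$, and let $w$ be the weight of a column of $\mathbf V_K$. On the replicated instance, ω-subdivision generates a subtree with at least $w^T$ leaves. At every inner node of this subtree, the positive components of the solution of (1) are those of some $\boldsymbol\lambda^k$. In particular, if all $|J_k|=2$, the same holds for ω-bisection.*

*Proof.* Let $\mathbf v_1,\dots,\mathbf v_s$ be the columns of $\mathbf V_k$, with weights $w_1,\dots,w_s$. We say that $\mathbf q$ lies *over* $\boldsymbol\Pi\mathbf q$. Call a cone a *$k$-cone of type* $\mathbf t\in\mathbb Z^s_+$, where $\sum_jt_j=T$, if $t_j+1$ of its columns lie over $\mathbf v_j$ for each $j$. We show by induction on $k$ that the algorithm generates at least
$$\prod_{j}w_j^{t_j}\tag{3}$$
$k$-cones of type $\mathbf t$, with $0^0=1$. This holds for $k=0$.

Consider a cone with at least one column over each $\mathbf v_j$, and with all remaining columns over the $\mathbf v_j$'s or over $\mathbf u^k$. The vector $\mathbf u^k$ is a nonnegative combination of the $\mathbf v_j$'s whose coefficients sum to $\zeta^k/\bar g(\mathbf V_k\boldsymbol\lambda^k)>1$. Hence a solution of (1) that uses a column over $\mathbf u^k$ can be improved.

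By uniqueness in Definition 3.1, every optimal solution therefore puts the total amount $\lambda_j^k$ on the columns over $\mathbf v_j$. These columns are identical in the constraint matrix $\mathbf N\mathbf Q$, so a basic solution uses at most one of them. Consequently, the cone is kept and has one child for each $j\in J_k$. In that child, a column over $\mathbf v_j$ is replaced by one over $\mathbf u^k$.

Put $i=i_k$. Starting from a $k$-cone of type $\mathbf t$, follow the paths along which $\mathbf v_i$ is the first vector to lose all its columns. Such a path removes $\mu_i=t_i$ columns over $\mathbf v_i$ and $\mu_j\le t_j$ columns over each other $\mathbf v_j$, $j\in J_k$, in any order. It then removes the last column over $\mathbf v_i$.

Put $\mu_j=0$ for $j\notin J_k$ and $|\boldsymbol\mu|=\sum_j\mu_j$. There are $|\boldsymbol\mu|!/\prod_j\mu_j!$ such paths. They end in distinct $(k+1)$-cones of the type $\mathbf t'$ given by
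$$t'_i=|\boldsymbol\mu|,\qquad t'_j=t_j-\mu_j\quad(j\ne i).$$
Conversely, $\mathbf t'$ and any $\boldsymbol\mu$ supported on $J_k$ with $|\boldsymbol\mu|=t_i'$ determine $\mathbf t$. The number of $(k+1)$-cones of type $\mathbf t'$ is thus at least
$$\sum_{|\boldsymbol\mu|=t_i'}\frac{t_i'!}{\prod_j\mu_j!}\prod_{j\in J_k}w_j^{\mu_j}\prod_{j\ne i}w_j^{t_j'}=\Big(\sum_{j\in J_k}w_j\Big)^{t_i'}\prod_{j\ne i}w_j^{t'_j}.$$
This is (3) for $k+1$. Finally, take $k=K$ and concentrate $\mathbf t$ on one column. □

Although the proof uses identical columns, the conclusion does not depend on this degeneracy.

**Lemma 3.2.** *Suppose in addition that, for each $k$, exactly $|J_k|$ inequalities of $\bar M$ are active at $\mathbf V_k\boldsymbol\lambda^k$. Then the bound $w^T$ persists under all sufficiently small perturbations of $\mathbf N$, $\alpha$ and $f$ (uniformly on a large ball) that keep $f$ concave and $D\subset C(\alpha)$.*

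*Proof.* Over all choices of basic solutions, only finitely many cones can occur in the subtree. Let the perturbation tend to zero, and let a perturbed cone tend to an inner node at step $k$. The extensions of its edges converge. Since the right-hand side of (1) is positive and $D$ is bounded, every accumulation point of its optimal solutions is optimal for the limiting program.

Eventually, then, the perturbed cone is kept, and at most $|J_k|$ constraints are active at its optimum. A basic solution therefore has at most $|J_k|$ positive components. It has at least one for each $j\in J_k$, and hence exactly one. Its children are thus close to those arising from a basic solution of the limiting program. Induction on the depth completes the proof. □

For example, we may subtract a small multiple of $\|\mathbf x\|^2$ from $f$ and lower $\alpha$ slightly. Then $f$ is strictly concave and has bounded level sets, as required in [9].

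Let $F_0=0,\ F_1=1,\dots$ be the Fibonacci numbers and $\phi=(1+\sqrt5)/2$.

**Corollary 3.3.** *Let $n\ge3$, $m\ge2$ and $f(\mathbf x)=-x_1^2-(x_2+\dots+x_n)^2$. There is a polytope with $m$ constraints on which both rules generate at least $F_m^{\,n-2}$ cones for every $0\le\varepsilon\le4^{-m}$.*

*Proof.* Let $\bar g$ be the Euclidean norm on $\mathbb R^2$. Put $\mathbf v_0=(1,0)$ and $\mathbf v_1=(0,1)$, and let $\mathbf v_{k+2}$ be the unit vector bisecting $\mathbf v_k$ and $\mathbf v_{k+1}$. Define $\bar M$ by the $m$ chords joining neighbors among $\mathbf v_0,\dots,\mathbf v_m$ on the circle.

For $k\le m-2$, the program for $\{\mathbf v_k,\mathbf v_{k+1}\}$ is solved uniquely at $\mathbf v_{k+2}$. Its value is $1/\cos(2^{-k-2}\pi)>\sqrt{1+\varepsilon}$. Replacing $\mathbf v_k$ each time gives a run. If $\mathbf v_1$ is replicated, $\mathbf v_m$ has weight $F_m$. □

REALIZATION OF A PRESCRIBED RUN

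The next lemma produces $\bar M$ from a prescribed sequence of subdivisions.

**Lemma 3.4.** *Let $\mathbf V_0,\dots,\mathbf V_K$ be invertible. Suppose $\mathbf V_{k+1}$ arises from $\mathbf V_k$ by replacing a column with $\mathbf u^k=\mathbf V_k\boldsymbol\lambda^k$, where $\boldsymbol\lambda^k\ge\mathbf 0$ has support $J_k$ and $\zeta^k=\mathbf e\boldsymbol\lambda^k>1$. Put $h_k(\mathbf z)=\mathbf e\mathbf V_k^{-1}\mathbf z$, and let $U$ be the set of all columns that occur. Suppose*
$$h_k(\mathbf u)<\zeta^k\qquad\text{for all }k<K\text{ and }\mathbf u\in U\setminus\{\mathbf u^k\}.\tag{4}$$
*Then there are linear forms $a_{kj}$, $j\in J_k$, arbitrarily close to $h_k/\zeta^k$, that equal one at $\mathbf u^k$ and are less than one on the rest of $U$. For $\bar M=\{\mathbf z\mid a_{kj}(\mathbf z)\le1\ \text{for all }k,j\}$, each $\boldsymbol\lambda^k$ is the unique solution of its program in Definition 3.1.*

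*Proof.* Writing $\mathbf z=\mathbf V_k\boldsymbol\lambda$, define for a small $\kappa>0$
$$a_{kj}(\mathbf z)=(1-\kappa)\frac{\mathbf e\boldsymbol\lambda}{\zeta^k}+\kappa\Big(\frac{\lambda_j}{\lambda_j^k}+\sum_{i\notin J_k}\lambda_i\Big).$$
The assertions on $U$ follow from (4). Averaging the inequalities $a_{kj}\le1$ with the weights $\lambda_j^k/\zeta^k$ gives
$$\mathbf e\boldsymbol\lambda/\zeta^k+\kappa(1-1/\zeta^k)\sum_{i\notin J_k}\lambda_i\le1.$$
Hence $\mathbf e\boldsymbol\lambda\le\zeta^k$ for feasible $\boldsymbol\lambda\ge\mathbf 0$. Equality forces $\lambda_i=0$ outside $J_k$ and $a_{kj}=1$ for all $j\in J_k$, that is, $\boldsymbol\lambda=\boldsymbol\lambda^k$. □

## 4 Complexity of the algorithm with ω-subdivision

We now construct a run in which the gap $\zeta^k-1$ needs $\Omega(n)$ steps to halve, while the weights grow by a constant factor at every step.

**Theorem 4.1.** *For each $n\ge7$ there is a concave quadratic function $f$ of rank two with the following property. For every $0<\varepsilon\le1/4$, there is a polytope $D$ with at most $\frac54n\log_2(1/\varepsilon)$ constraints on which ω-subdivision generates at least*
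$$(4\varepsilon)^{-(n-1)^2/12}$$
*cones. In contrast, $\Lambda$ has a partition into $\lceil n/\sqrt\varepsilon\rceil^{n-1}$ cones, independent of $D$, all of which are discarded.*

*Proof.* Put
$$r=\lfloor n/2\rfloor\ge3,\qquad T=n-r-1,\qquad K=1+\Big\lfloor\frac r2\log_2\frac1{2\varepsilon}\Big\rfloor.$$
Let $\mathbf o,\mathbf e_0,\dots,\mathbf e_{r-1}$ be the unit vectors of $\mathbb R^{1+r}$. Let $P(t,\mathbf y)=(t,\mathbf e\mathbf y)\in\mathbb R^2$ and $\bar g=\|P(\cdot)\|$. With $\theta_k=2^{-k/r}\pi/2$, define
$$\mathbf v_k=\cos\theta_k\,\mathbf o+\sin\theta_k\,\mathbf e_{k\bmod r}\tag{5}$$
for $0\le k<r$. For $r\le k<r+K$, let $\mathbf v_k$ be the positive multiple of
$$\mathbf o+\mathbf v_{k-r}+\tau(\mathbf v_{k-2}+\mathbf v_{k-1})\tag{6}$$
with $\bar g(\mathbf v_k)=1$, where $\tau\ge0$ is a parameter. We index the steps by these $k$. Step $k$ starts with the columns $\mathbf o,\mathbf v_{k-r},\dots,\mathbf v_{k-1}$ and replaces $\mathbf v_{k-r}$ by $\mathbf v_k$.

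First let $\tau=0$. Since $\theta_{k-r}=2\theta_k$, formula (5) then holds for every $k$. Given any $\ell$, choose $j\in\{k,\dots,k+r-1\}$ with $j\equiv\ell\pmod r$. The form $h_k$ equals one at $\mathbf o$ and $\mathbf v_{j-r}$, so
$$h_k(\mathbf v_\ell)=\frac{\cos(\theta_\ell-\theta_j)}{\cos\theta_j}\le\frac1{\cos\theta_k},$$
with equality only for $\ell=k$. Thus (4) holds with $\zeta^k=1/\cos\theta_k$. Moreover,
$$\theta_k\ge\frac\pi4\,2^{-(K-1)/r}\ge\frac\pi4\sqrt{2\varepsilon}>\sqrt\varepsilon,$$
which gives $\zeta^k>\sqrt{1+\varepsilon}=R$.

These finitely many strict inequalities persist for a small $\tau>0$, which we now fix. Each support then has four elements, and Lemma 3.4 provides $4K$ forms. We define $\bar M$ by two groups of inequalities:

- $a_{kj}\le1-\kappa'$, where $\kappa'>0$ is so small that $(1-\kappa')\zeta^k>R$ for all $k$;
- at most $K+1$ inequalities stating that $P(\mathbf z)$ lies on the inner side of each chord between neighbors among $(1,0),(0,1),P(\mathbf v_r),\dots,P(\mathbf v_{r+K-1})$ on the unit circle.

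The second group ensures $\bar g\le1$ on $\bar M\cap\mathbb R_+^{1+r}$, and it is slack at each $(1-\kappa')\mathbf v_k$, $k\ge r$. By homogeneity, this point is the unique optimum at step $k$, and exactly four inequalities are active there. We therefore have a run, and the number of constraints is at most $5K+1\le\frac54n\log_2(1/\varepsilon)$.

Replicate $\mathbf v_{r-1}$. The resulting function $f(\mathbf x)=-\|P\boldsymbol\Pi\mathbf x\|^2$ depends only on $n$. By (6), the weights satisfy $w_k\ge w_{k-1}+w_{k-2}$, so the last weight is at least $F_{K+1}\ge\phi^{K-1}$. We also have
$$K-1\ge\frac r2\log_2\frac1{4\varepsilon},\qquad \frac{rT}{2}\log_2\phi\ge0.347\,\frac{(n-1)^2-1}4\ge\frac{(n-1)^2}{12}.$$
The lower bound now follows from Theorem 3.1.

For the last assertion, let $L=\lceil n/\sqrt\varepsilon\rceil$. The edgewise subdivision [3] divides the standard simplex $\{\mathbf x\in\Lambda\mid\mathbf e\mathbf x=1\}$ into $L^{n-1}$ simplices of $\ell_1$-diameter at most $n/L\le\sqrt\varepsilon$. The columns of $P\boldsymbol\Pi$ are unit vectors in the first quadrant, so $g^2\ge1/2$ on the standard simplex. For a convex combination $\mathbf x=\sum_j\lambda_j\mathbf x_j$ of the vertices of one small simplex,
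$$\Big(\sum_j\lambda_jg(\mathbf x_j)\Big)^2\le\sum_j\lambda_jg(\mathbf x_j)^2\le g(\mathbf x)^2+\frac\varepsilon2\le(1+\varepsilon)g(\mathbf x)^2.$$
Since $g\le1$ on $D$, the cone over this simplex has $\zeta\le R$. □

**Corollary 4.2.** *For $n\ge7$ and $\varepsilon=1/8$, ω-subdivision generates at least $2^{(n-1)^2/12}$ cones on some strictly concave quadratic problem with rational data and fewer than $4n$ constraints.*

*Proof.* Apply Lemma 3.2 to the instance of Theorem 4.1. □

This polytope has at most $2^{5n}$ vertices, so for large $n$ it is far cheaper to list them all. Both lower bounds also hold for any rule that agrees with ω-subdivision whenever $|J|\le4$.

## 5 Complexity of the algorithm with ω-bisection

The rule of [9] prefers long edges of the support, whether or not they account for the gap $\zeta-1$. We use this to keep it occupied with edges along which $f$ is almost linear.

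**Theorem 5.1.** *Let $n\ge6$, $N\ge1$ and $\varepsilon=0.01$. There is an instance with $8N+5$ constraints on which ω-bisection generates at least $F_{2N+1}^{\,n-5}$ cones, whereas ω-subdivision generates fewer than $3n!$. Its objective is $f(\mathbf x)=-\max\{g'(\mathbf x),x_n\}$, where $g'$ is a maximum of linear forms in $x_1,\dots,x_{n-1}$ with all coefficients in $[0.999,1.001]$.*

We first construct a run whose bisected edges never become short. The device of pushing a midpoint slightly outward is the classical one for realizing stellar subdivisions [4].

**Lemma 5.2.** *There is a model in $\mathbb R^4$ in which $\bar g$ is a maximum of $8N+4$ linear forms with coefficients in $[0.999,1.001]$ and $\bar M=\{\bar g\le1\}$. It has a run starting from the identity matrix such that:*

1. *each $\boldsymbol\lambda^k$ has two equal positive components, and exactly two inequalities are active at $\mathbf V_k\boldsymbol\lambda^k$;*
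2. *the values of $X(\mathbf z)=z_1-z_2$ at the two corresponding columns differ by more than $0.24$;*
3. *if the fourth column is replicated, the last weight is $F_{2N+1}$.*

*Proof.* Keep the columns $\mathbf e_1,\mathbf e_2$ fixed, and denote the other two by $\mathbf a,\mathbf b$. Repeat the following four steps $N$ times:
$$\mathbf a\leftarrow\frac{\mathbf a+\mathbf e_1}2,\qquad\mathbf b\leftarrow\frac{\mathbf b+\mathbf e_2}2,\qquad\mathbf a\leftarrow\frac{\mathbf a+\mathbf b}2,\qquad\mathbf b\leftarrow\frac{\mathbf a+\mathbf b}2.$$
By induction, $-3/4\le X(\mathbf b)\le X(\mathbf a)\le1/2$ at the start of each round. The four differences in $X$ are then at least $1/2$, $1/4$, $1$ and $1/2$. Each round changes the weights of $(\mathbf a,\mathbf b)$ from $(F_{2j},F_{2j+1})$ to $(F_{2j+2},F_{2j+3})$.

Now multiply the midpoint at step $k$ by a factor $\zeta^k>1$ to obtain $\mathbf u^k$. We choose these factors successively, so close to one that:

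- (a) $h_{k+1}<1$ at every column removed so far;
- (b) $h_j(\mathbf u^k)<\zeta^j$ for all $j<k$.

For (a), the column just removed has $h_{k+1}=2/\zeta^k-1<1$, and $h_{k+1}\to h_k$ as $\zeta^k\to1$. For (b), both endpoints of the edge have $h_j\le\zeta^j$ by induction, and at most one of them attains equality. Conditions (a) and (b) imply (4).

Lemma 3.4 gives $8N$ forms, which can be made arbitrarily close to $\mathbf e$. Add the four forms $0.999\,\mathbf e\mathbf z+0.001z_i$. They attain the maximum value one at each unit vector. They are less than one at every $\mathbf u^k$ if the factors are close enough to one. The maximum $\bar g$ of all these forms equals one on every column, and all the assertions follow. □

*Proof of Theorem 5.1.* Replicate the run of Lemma 5.2 with $T=n-5$. This gives a function $g'$ of $x_1,\dots,x_{n-1}$. Put
$$g=\max\{g',x_n\},\qquad f=-g,\qquad D=\{\mathbf x\in\Lambda\mid g'(\mathbf x)\le1,\ x_n\le0.02\}.$$
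Here $R=1.01$.

*The bound for ω-bisection.* Take an inner node of the subtree that Theorem 3.1 gives at zero tolerance, and adjoin the column $\mathbf e_n$. Program (1) separates into the old program and the maximization of $\lambda_n\le0.02$. Hence $\zeta=\zeta^k+0.02>R$, and the support consists of $n$ and a pair $\{i,j\}$ with $\lambda_i=\lambda_j>1/2$.

By Lemma 5.2, $\delta_{ij}>0.24/(2\sqrt2)>0.08$. On the other hand, $\delta_{in}$ and $\delta_{jn}$ are less than $1.5\times0.02/0.52<0.06$. Thus ω-bisection splits the pair $\{i,j\}$ at its midpoint and reproduces the whole subtree.

*The bound for ω-subdivision.* We prove by induction along a branch that every column other than the initial unit vectors satisfies
$$g'(\mathbf q)=1,\qquad q_n\ge0.02,\tag{7}$$
and that no such column belongs to the support in a kept cone.

Consider a kept cone for which (7) holds. By the bounds on the coefficients of $g'$, the components of $\boldsymbol\lambda$ on columns other than $\mathbf e_n$ sum to at most $1.003\,g'(\boldsymbol\omega)$. Since $\zeta>1.01$, the vector $\mathbf e_n$ is a column in the support, and $g'(\boldsymbol\omega)>0.98$.

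By duality, there is a form $\pi(\mathbf x)=sa(\mathbf x)+\mu x_n$ that is at least one on every column and equals one on the support. Here $s,\mu\ge0$, $a$ is a convex combination of the forms defining $g'$, and $\zeta=s+0.02\mu$. From $\pi(\mathbf e_n)=1$ we get $\mu=1$. Hence $s>0.99$, and $\omega_n=0.02$ by complementary slackness. The new column $\boldsymbol\omega/g(\boldsymbol\omega)$ therefore satisfies (7). Any column satisfying (7) has
$$\pi(\mathbf q)\ge0.99\cdot\frac{0.999}{1.001}+0.02>1,$$
so it is outside the support.

Each child therefore loses one initial unit vector, and the tree has at most $\sum_{j=0}^nn!/(n-j)!<3n!$ nodes. □

In the subtree for ω-bisection, three constraints are active at each optimum, the support has three elements, and the comparison of the $\delta$'s is strict. The proof of Lemma 3.2 thus applies to it, and the lower bound also holds for strictly concave functions arbitrarily close to $f$. Although ω-bisection converges for such functions [9], its number of cones has no bound in terms of $n$, $\varepsilon$, the diameter of $D$ and a Lipschitz constant of $f$ alone.

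## 6 Singularity of the algorithm with ω-subdivision

Tuy's question concerns infinite sequences, so it requires a single polytope that sustains the subdivision forever.

**Theorem 6.1.** *For every $n\ge13$ there is an instance of (DC) with $\varepsilon=0$, with $D\subset C(\alpha)$ and $C(\alpha)$ bounded, on which ω-subdivision has an infinite nested sequence $\mathbf Q_1,\mathbf Q_2,\dots$ of kept cones with the following properties. Program (1) has a unique solution for each of them, and*
$$\|\mathbf e\mathbf Q_k^{-1}\|\ge c_0\,(1.06)^k,\qquad k=1,2,\dots,$$
*for a constant $c_0>0$. In particular, (2) fails.*

The columns will come in pairs that spiral toward a point. The difference within a pair will approach the span of three fixed columns faster than the spiral contracts. We need a standard perturbation property of linear programs (cf. [11]).

**Lemma 6.2.** *Let $G_0,G_1$ be finite, piecewise linear, concave functions on a polyhedron. If $\boldsymbol\lambda^*$ is the only maximizer of $G_1$ among the maximizers of $G_0$, then it is the only maximizer of $G_0+\eta G_1$ for all small $\eta>0$.*

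*Proof.* Divide the tangent cone at $\boldsymbol\lambda^*$ into finitely many pointed polyhedral cones on which both directional derivatives are linear. Along each extreme ray, either $G_0$ decreases, or $G_0$ is constant and $G_1$ decreases. For small $\eta$, the sum decreases along all these rays. Concavity gives the result. □

A PLANAR SPIRAL

Let $\mathbf d_k\in\mathbb R^2$ be the unit vector at the angle $160k^\circ$, and let $\mathbf d_k^\perp$ be its rotation by $90^\circ$. The $\mathbf d_k$'s have period nine and are the vertices of a regular nonagon. Define $c$ and $\rho>0$ by
$$c=\frac1{2\cos80^\circ}=2.87938\ldots,\qquad c\rho^4+c\rho^5=1,\qquad\rho=0.6748\ldots.$$
Then $\mathbf d_k=c(\mathbf d_{k-4}+\mathbf d_{k-5})$. Put
$$\sigma_k(\mathbf z)=\langle\mathbf d_k,\mathbf z\rangle+\tfrac14|\langle\mathbf d_k^\perp,\mathbf z\rangle|.$$
Every direction is within $20^\circ$ of some $\mathbf d_k$, and $\tan10^\circ<1/4$. Also $\cos40^\circ+\frac14\sin40^\circ<0.93$. Hence
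$$\max_k\sigma_k(\mathbf z)\ge\|\mathbf z\|,\qquad\sigma_\ell(\mathbf d_k)<0.93\quad\text{if }\ell\not\equiv k\pmod9.\tag{8}$$

**Lemma 6.3.** *Over $\ell_0,\dots,\ell_5\ge0$ with sum one, the function*
$$G_0=\sum_j\ell_j\rho^{k-j}-\sigma_k(\mathbf z),\qquad\mathbf z=\sum_j\ell_j\rho^{k-j}\mathbf d_{k-j},$$
*is maximized only at $\ell_4=c\rho^4$, $\ell_5=c\rho^5$. There $\mathbf z=\rho^k\mathbf d_k$ and $G_0=(2c-1)\rho^k$.*

*Proof.* Let $\tau=\tan40^\circ\,(1-\rho)/(1+\rho)=0.1629\ldots<1/4$. Then
$$\sigma_k(\mathbf z)\ge\langle\mathbf d_k,\mathbf z\rangle-\tau\langle\mathbf d_k^\perp,\mathbf z\rangle,$$
with equality exactly when $\langle\mathbf d_k^\perp,\mathbf z\rangle=0$. Hence $G_0\le\rho^k\sum_j\ell_js_j$, where
$$s_j=\rho^{-j}\big(1-\cos200j^\circ+\tau\sin200j^\circ\big).$$
The choice of $\tau$ makes $s_4=s_5$ exactly, and to two decimals
$$(s_0,\dots,s_5)=(0,\ 2.79,\ 0.74,\ 4.42,\ 4.76,\ 4.76).$$
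Thus $G_0\le\rho^ks_4$. Equality holds exactly when only $\ell_4,\ell_5$ are positive and $\langle\mathbf d_k^\perp,\mathbf z\rangle=0$. These conditions determine the stated point. □

PAIRS OF COLUMNS

We work in $\mathbb R\times\mathbb R^2\times\mathbb R^3$ with coordinates $(t,\mathbf z,\mathbf y)$. Let $S(y_0,y_1,y_2)=(y_1,y_2,y_0)$ and
$$\mathbf p=-(22,1,5),\qquad\mathbf p'=-(23,3,1).$$
The columns, before normalization, will be
$$\mathbf a_k=(1,\rho^k\mathbf d_k,\rho^kS^k\mathbf p),\qquad\mathbf a'_k=(1,\rho^k\mathbf d_k,\rho^kS^k\mathbf p'),\qquad\mathbf b_i=(0,\mathbf 0,\mathbf e_i)\quad(i=0,1,2).$$
Define
$$\chi(r,\mathbf y)=|y_1-2y_0-43r|+|y_2+4y_0+93r|+|y_0+23r|+\tfrac34|y_0+22r|.$$
For $r=1$, the first two terms vanish exactly on the line through $\mathbf p'$ and $\mathbf p$. On that line, the slopes of $\chi$ in $y_0$ are $-7/4$, $1/4$ and $7/4$, with breakpoints at $\mathbf p'$ and $\mathbf p$. Therefore
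$$\operatorname{argmin}_{\mathbf y}\chi(1,\mathbf y)=\{\mathbf p'\},\qquad\operatorname{argmin}_{\mathbf y}\big(\chi(1,\mathbf y)-y_0/2\big)=\{\mathbf p\}.\tag{9}$$
For a small $\eta>0$, and with $y^+=\max\{y,0\}$, put
$$\begin{aligned}
\psi_k(\mathbf z,\mathbf y)&=28\langle\mathbf d_k,\mathbf z\rangle+\mathbf e\mathbf y+\chi(\langle\mathbf d_k,\mathbf z\rangle,S^{-k}\mathbf y),\\
\mu(\mathbf z,\mathbf y)&=\max_{0\le k\le8}\Big[\sigma_k(\mathbf z)+\eta\max\Big\{\psi_k(\mathbf z,\mathbf y),\sum_iy_i^+\Big\}\Big],\\
\nu(\mathbf z,\mathbf y)&=\|\mathbf z\|+\eta\sum_iy_i^+.
\end{aligned}$$
The model is $\bar g=t+\nu$ and $\bar M=\{t+\mu\le1\}$. The function $\mu$ is sublinear and piecewise linear, so $\bar M$ is a polyhedron. By (8), $\mu\ge\nu$.

*Stage $k$* starts with the thirteen columns
$$\mathbf a_j,\ \mathbf a_j'\quad(k-5\le j\le k-1),\qquad\mathbf b_0,\ \mathbf b_1,\ \mathbf b_2.$$
Its first step replaces $\mathbf a_{k-5}$ by $\mathbf a_k$, and its second replaces $\mathbf a'_{k-5}$ by $\mathbf a_k'$. Let $\xi^*=4-11/c$, so that
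$$0<\xi^*<1,\qquad c\xi^*=0.5175\ldots.$$

**Lemma 6.4.** *If $\eta$ is small enough and $k_0$ is large enough, the stages $k\ge k_0$, with normalized columns, form an infinite run. The optimal solutions at the two steps of stage $k$ are proportional to the respective representations*
$$\begin{aligned}
\mathbf a_k&=c\rho^4\mathbf a_{k-4}+c\rho^5\big(\xi^*\mathbf a_{k-5}+(1-\xi^*)\mathbf a'_{k-5}\big)+\mathbf b,\\
\mathbf a'_k&=c\rho^4\mathbf a_{k-4}+c\rho^5\mathbf a'_{k-5}+\mathbf b',
\end{aligned}\tag{10}$$
*where $\mathbf b,\mathbf b'$ are nonnegative combinations of the $\mathbf b_i$'s.*

*Proof.* Condition 1 of Definition 3.1 follows from the form of the columns and from $\mu\ge\nu$. For the other conditions, write the current unnormalized columns as $(t_j,\mathbf z_j,\mathbf y_j)$, and put
$$(t,\mathbf z,\mathbf y)=\sum_j\lambda_j(t_j,\mathbf z_j,\mathbf y_j),\qquad H=\sum_j\lambda_j\nu(\mathbf z_j,\mathbf y_j).$$
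The program of Definition 3.1 maximizes $t+H$ subject to $t+\mu\le1$. We first solve the auxiliary problem
$$\text{maximize }H-\mu(\mathbf z,\mathbf y)\quad\text{subject to}\quad t=1,\ \boldsymbol\lambda\ge\mathbf 0.\tag{11}$$
Replacing $k$ by $k+9$ only rescales (11) and the amounts on the $\mathbf b_i$'s. There are thus essentially eighteen problems, and all choices of small parameters below are uniform in $k$.

Let $\ell_j$ be the total amount on $\mathbf a_{k-j}$ and $\mathbf a'_{k-j}$. Write the vector of amounts on the $\mathbf b_i$'s as $\rho^kS^k\boldsymbol\beta$. Since $\mu\ge\sigma_k+\eta\psi_k$, we have
$$H-\mu\le G_0+\eta G_1,\qquad G_1=\rho^k\mathbf e\boldsymbol\beta-\psi_k(\mathbf z,\mathbf y),\tag{12}$$
with $G_0$ as in Lemma 6.3.

We maximize $G_1$ among the maximizers of $G_0$. Let $\xi$ be the share of $\mathbf a_{k-5}$ in $\ell_5$, and let $\xi'$ be the share of $\mathbf a'_{k-4}$ in $\ell_4$. The vector $\mathbf Y=\rho^{-k}S^{-k}\mathbf y$ is
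$$\mathbf Y=c\big[\xi S\mathbf p+(1-\xi)S\mathbf p'+(1-\xi')S^2\mathbf p+\xi'S^2\mathbf p'\big]+\boldsymbol\beta.$$
In particular,
$$Y_0=c(-8+2\xi+4\xi')+\beta_0,\qquad\mathbf e\mathbf Y=c(-55-\xi+\xi')+\mathbf e\boldsymbol\beta.$$
It follows that
$$\rho^{-k}G_1=55c-28+c(\xi-\xi')-\chi(1,\mathbf Y)\tag{13}$$
and, on eliminating $\xi$,
$$\rho^{-k}G_1=59c-28-\big(\chi(1,\mathbf Y)-Y_0/2\big)-3c\xi'-\beta_0/2.\tag{14}$$

At the first step, (9) and (14) give the unique maximizer $\mathbf Y=\mathbf p$, $\xi'=\beta_0=0$, $\xi=\xi^*$. At the second step $\xi=0$, and (9) and (13) give the unique maximizer $\mathbf Y=\mathbf p'$, $\xi'=0$, $\beta_0=8c-23>0$. In both cases $\beta_1,\beta_2>0$, because the last two components of $\mathbf Y-\boldsymbol\beta$ are at most $-23c$. These solutions are therefore feasible, and they are the representations (10).

Denote the solution at the current step by $\boldsymbol\lambda^*$. By Lemma 6.2, it is the only maximizer of $G_0+\eta G_1$ for small $\eta$. At $\boldsymbol\lambda^*$ we have $\psi_k>0=\sum_iy_i^+$. By (8), equality then holds in (12) for small $\eta$. Hence $\boldsymbol\lambda^*$ is the unique solution of (11), and its value $\rho^k(2c-1+O(\eta))$ is positive. We now fix $\eta$.

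Let $\zeta$ be the value of $(1+H)/(1+\mu)$ at $\boldsymbol\lambda^*$. Then $\zeta>1$ and $\zeta-1=O(\rho^k)$. For large $k$, Lemma 6.2 shows that $\boldsymbol\lambda^*$ is also the only maximizer of $H-\mu-(\zeta-1)\mu$ subject to $t=1$.

The concave, positively homogeneous function
$$G(\boldsymbol\lambda)=t+H-\zeta(t+\mu)$$
thus vanishes on the ray of $\boldsymbol\lambda^*$ and is negative at all other $\boldsymbol\lambda\ge\mathbf 0$ with $t>0$. If $t=0$ and $\boldsymbol\lambda\ne\mathbf 0$, then $G(\boldsymbol\lambda)\le G(\boldsymbol\lambda^*+\boldsymbol\lambda)<0$ as well. So the program of Definition 3.1 has value $\zeta$, and its unique solution is a multiple of $\boldsymbol\lambda^*$. By (10), the column to be replaced belongs to its support. □

*Proof of Theorem 6.1.* First let $n=13$, and let $\boldsymbol\Pi$ consist of the initial columns of stage $k_0$. Put
$$D=\{\mathbf x\in\Lambda\mid\boldsymbol\Pi\mathbf x\in\bar M\},\qquad f(\mathbf x)=-\max\{\bar g(\boldsymbol\Pi\mathbf x),\kappa\|\mathbf x\|\},$$
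with $\kappa>0$ so small that the first term prevails on $\Lambda$. Then $C(-1)$ is bounded and contains $D$.

By Lemma 6.4, ω-subdivision has an infinite nested sequence of kept cones with unique optimal solutions. Its edge directions $\hat{\mathbf a}_k,\hat{\mathbf a}_k',\hat{\mathbf b}_i\in\mathbb R^n$ lie over $\mathbf a_k,\mathbf a_k',\mathbf b_i$ and satisfy the same relations (10). Define
$$\mathbf x_k=\hat{\mathbf a}'_k-\hat{\mathbf a}_k-\rho^k\sum_{i=0}^2\big(S^k(\mathbf p'-\mathbf p)\big)_i\,\hat{\mathbf b}_i.$$
Then $\boldsymbol\Pi\mathbf x_k=\mathbf 0$. By (10), the vector $\mathbf x_k-c\rho^5\xi^*\mathbf x_{k-5}$ lies in the span of the $\hat{\mathbf b}_i$'s. Since $\boldsymbol\Pi$ is injective on this span, that vector is zero. Therefore
$$\|\mathbf x_k\|=O\big(\rho^k(c\xi^*)^{k/5}\big).\tag{15}$$

Let $\mathbf Q$ be either of the two matrices subdivided in stage $k+1$. Its edges include $\hat{\mathbf a}_k$, $\hat{\mathbf a}'_k$ and the $\hat{\mathbf b}_i$'s. The form $\mathbf e\mathbf Q^{-1}$ agrees with $-f$ on every edge. It thus takes the value $1+\rho^k$ at both $\hat{\mathbf a}_k$ and $\hat{\mathbf a}'_k$, and the value $\eta$ at each $\hat{\mathbf b}_i$. Since $\mathbf e(\mathbf p'-\mathbf p)=1$, we obtain
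$$\mathbf e\mathbf Q^{-1}\mathbf x_k=-\eta\rho^k.$$
By (15), $\|\mathbf e\mathbf Q^{-1}\|$ is at least a positive constant times $(c\xi^*)^{-k/5}$. Each stage has two steps, and $(c\xi^*)^{-1/10}>1.06$. This proves the claim for $n=13$.

For $n>13$, append copies of $(1,\mathbf 0,\mathbf 0)$ to $\boldsymbol\Pi$. They enter the estimate of Lemma 6.3 with the coefficient $0<s_4$. Hence they never belong to a support, and the rest of the argument is unchanged. □

The usual largest-$\zeta$-first selection does generate this entire sequence. Indeed, $\zeta$ is nonincreasing and tends to one along every infinite nested sequence, by Lemma 3.3 and Corollary 4.4 of [9]. By König's lemma, only finitely many cones have $\zeta$ above any given number greater than one.

The spiral also shows that the number of cones can grow as a power of $1/\varepsilon$ on a fixed instance.

**Corollary 6.5.** *For each $n\ge6$ there is a single pair $(D,f)$, with 18 constraints, on which both rules generate $\Omega(\varepsilon^{-0.39(n-5)})$ cones as $\varepsilon\to0$.*

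*Proof.* Delete $\mathbf y$, so that $\bar g=t+\|\mathbf z\|$ and $\bar M=\{t+\max_k\sigma_k(\mathbf z)\le1\}$. Use the five columns $(1,\rho^j\mathbf d_j)$, $k-5\le j<k$, and replace the oldest at each step. Lemma 6.3 and the last part of the proof of Lemma 6.4 give a run for $k\ge k_0$, with $|J_k|=2$ and
$$\zeta^k=\frac{1+2c\rho^k}{1+\rho^k}>1+\rho^k.$$
Take $p=1$, so that the cones are kept as long as $\rho^k\ge\varepsilon$. The weights satisfy $w_k=w_{k-4}+w_{k-5}$. They grow like $b^k$, where $b=1.1673\ldots$ is the positive root of $b^5=b+1$. Since $\log b/\log(1/\rho)>0.39$, Theorem 3.1 with $T=n-5$ gives the bound. □

## 7 Concluding remarks

These are worst-case results, and they are compatible with the favorable experiments in [9]. They show that the advantage of ω-subdivision over uniform partitions, and that of ω-bisection over ω-subdivision, can be guaranteed only under further assumptions on the instance. They also show that the substitute for nonsingularity used in [9] cannot be replaced by Tuy's original condition.

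Several questions remain. We have not determined whether $n^2$ is the true order of the worst-case exponent for ω-subdivision, or whether it is attained on a polytope independent of $\varepsilon$. The instance of Theorem 6.1 has irrational data and an objective that is not strictly concave. We do not know the least dimension in which (2) can fail, or whether it can fail for a strictly concave quadratic function.
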